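# The Price of Simultaneous Optimality in Two-Sample Testing under Adversarial Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how close one two-sample test can come to the minimax detection boundaries of many adversarial losses at once. The data are two samples of size $n$ from bounded $\alpha$-smooth densities on $[0,1]^d$. The discriminators form a Sobolev or Hölder ball, whose smoothness ranges over a compact interval with $d/4$ in its interior. Tang and Yang (2023) came within a logarithmic factor of all these boundaries. We show that a diverging factor is unavoidable even when $\alpha$ is known, and that its exact order is $(\log\log\log n)^{1/4}$. For tests that threshold a polynomial of fixed degree $2\ell$ or $2\ell+1$ in the sample labels, the exact order is $(\log\log n)^{1/(4\ell)}$. The case $\ell=1$ covers kernel and graph-based permutation tests. We also find the exact orders when $\alpha$ is only known to lie in a compact interval reaching beyond $d/4$. For the larger family of quadratic losses with nonincreasing wavelet weights, the best factor is $(\log n)^{1/8}$.

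## 1 Introduction

A two-sample test decides from data whether two densities $p$ and $q$ agree. Its detection boundary is the largest distance between $p$ and $q$ that it can overlook. Since applications rarely single out one distance, it is useful to have a test that performs well for many.

Tang and Yang (2023) constructed such a test for adversarial losses with $\gamma$-smooth discriminators. For $\alpha$-smooth densities, they showed that the optimal boundary is $n^{-2(\alpha+\gamma)/(4\alpha+d)}\vee n^{-1/2}$ up to logarithms. They also showed that one wavelet statistic, tuned to $\gamma=d/4$, attains it for every $\gamma$ up to a logarithmic factor. For Sobolev discriminators their factor is essentially $\sqrt{\log n}$. Their lower bound treats one loss at a time, so it does not say whether serving all the losses together has a cost.

Other sharp results also concern a fixed loss. Ingster et al. (2012) and Laurent et al. (2012) treat weighted detection problems in Gaussian sequence models. Lee et al. (2026) remove logarithms from Wasserstein testing rates by allocating the error budget unevenly across scales. They also prove that a logarithm is necessary for the 1-Wasserstein distance in dimension four. Adaptation to an unknown $\alpha$ under a fixed loss costs a power of $\log\log n$ (Spokoiny, 1996); see Butucea and Tribouley (2006) and Schrab et al. (2023) for adaptive two-sample tests. We know of no earlier lower bound for adaptation to the loss.

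In this work, we determine the smallest factor by which one test can be within all the optimal boundaries, and call it the *price* of the family of losses. Under the assumptions of Section 2, its exact orders are as follows.

| Losses | All tests | Degree 2 or 3 | Degree $2\ell$ or $2\ell+1$, $\ell\ge2$ |
|---|---|---|---|
| Sobolev or Hölder, $\alpha$ known | $(\log\log\log n)^{1/4}$ | $(\log\log n)^{1/4}$ | $(\log\log n)^{1/(4\ell)}$ |
| Sobolev or Hölder, $\alpha$ unknown | $(\log\log n)^{1/4}$ | $\big(\frac{\log n}{\log\log n}\big)^{1/4}$ | $\big(\frac{\log n}{\log\log n}\big)^{1/(4\ell)}$ |
| All nonincreasing weights | $(\log n)^{1/8}$ | $(\log n)^{1/4}$ | $(\log n)^{1/8}$ |

The triple logarithm arises as follows. About $\log n$ wavelet levels are relevant, and the loss with $\gamma=d/4+1/m$ spreads its sensitivity over the first $m$ or so of them. Dyadic values of $m$ therefore give about $\log\log n$ orthogonal testing problems, and solving them together costs one more logarithm.

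The lower bounds for polynomial tests require no moment or spectral assumption on the statistic. A comparison of means and variances does not suffice for this, as emphasized by Diakonikolas et al. (2025), who proved lower bounds for polynomial threshold tests in non-Gaussian component analysis. We use a coupling of the sample labels and the decision-tree method of Diakonikolas et al. (2010).

Section 2 defines the problem. Sections 3 and 4 express the losses through wavelet energies and estimate these energies. Section 5 contains the main results. Proofs are in the appendix.

## 2 Adversarial Losses and Detection Boundaries

We observe independent samples $X_1,\dots,X_n\sim p$ and $Y_1,\dots,Y_n\sim q$, where the densities are supported in $\Omega=[0,1]^d$. Let $H^t$ be the Sobolev space on $\mathbb R^d$ with its Fourier norm. The Hölder norm $\|\cdot\|_{C^\gamma}$ is the sum of the supremum norms of the derivatives up to order $\lfloor\gamma\rfloor$ and the $(\gamma-\lfloor\gamma\rfloor)$-Hölder seminorms of the highest ones. The losses are
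$$d^W_\gamma(p,q)=\sup_{\|\phi\|_{H^\gamma}\le1}\int\phi\,(p-q),\qquad d^H_\gamma(p,q)=\sup_{\|\phi\|_{C^\gamma}\le1}\int\phi\,(p-q).$$
Up to constants, $d_0^W$, $d_0^H$ and $d_1^H$ are the $L^2$, $L^1$ and 1-Wasserstein distances. Fix a compact interval $\Gamma\subset[0,\infty)$ with $d/4$ in its interior. We write $\mathscr S=\{\mathcal D_\gamma:\gamma\in\Gamma\}$ for either of the two families.

Let $\mathcal P_\alpha$ consist of the densities supported in $\Omega$ with $\|p\|_\infty\le L$ and $\|p\|_{H^\alpha}\le L$. The smoothness $\alpha$ lies in a set $A$, which is of one of two kinds.

- **Known smoothness:** $A=\{\alpha\}$ with $\alpha>0$. We put $K_n=\log\log n$.
- **Unknown smoothness:** $A=[\alpha_1,\alpha_2]$ with $0<\alpha_1<\alpha_2$ and $\alpha_2>d/4$. We put $K_n=\log n/\log\log n$.

The radius $L$ is a constant, sufficiently large in terms of $d$, $A$ and $\Gamma$.

Fix $\eta\in(0,1/2)$. A possibly randomized test $\Phi$ has level $\eta$ if it rejects with probability at most $\eta$ whenever $p=q\le L$. It *misses* $(p,q)$ if its power at that pair is below $1-\eta$. For a loss $\mathcal D$, set
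$$\rho_n(\Phi;\alpha,\mathcal D)=\sup\{\mathcal D(p,q):p,q\in\mathcal P_\alpha,\ \Phi\text{ misses }(p,q)\}.$$
Let $\rho_n^*(\alpha,\mathcal D)$ be its infimum over level-$\eta$ tests. The inefficiency of $\Phi$ and the price of a family $\mathscr L$ are
$$e_n(\Phi;\alpha,\mathcal D)=\frac{\rho_n(\Phi;\alpha,\mathcal D)}{\rho_n^*(\alpha,\mathcal D)},\qquad \Pi_n(\mathscr L)=\inf_{\Phi\text{ of level }\eta}\ \sup_{\alpha\in A,\ \mathcal D\in\mathscr L}e_n(\Phi;\alpha,\mathcal D).$$

A vector $\sigma\in\{\pm1\}^n$ relabels a data set by exchanging $X_i$ and $Y_i$ whenever $\sigma_i=-1$. A test has *degree at most $D$* if, for every data set and every value of its auxiliary randomness, the relabellings that it rejects form a set $\{\sigma:P(\sigma)>0\}$ with $\deg P\le D$. Define $\Pi_n^{(\ell)}$ like $\Pi_n$, with the infimum restricted to tests of degree at most $2\ell+1$. The benchmark $\rho_n^*$ remains unrestricted.

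A test that thresholds a U- or V-statistic of order two has degree at most two, even when its kernel and threshold depend on the unlabelled pooled sample. This covers maximum mean discrepancy (MMD) tests with the median heuristic, and edge counts in spanning trees or nearest-neighbour graphs. Their thresholds may be deterministic, or come from permutations or a pooled bootstrap. Tests studentized by a label-dependent variance estimate need not be covered.

Below, $n$ is sufficiently large. The constants $c,C>0$ and those in $\asymp$ depend only on $d,A,\Gamma,L,\eta$ and, where relevant, $\ell$.

## 3 Wavelet Energies

Fix a $C^\infty$ density $p_0$ supported in $\Omega$ and equal to one on a cube $Q$. Take a sufficiently regular, compactly supported orthonormal wavelet basis. Level zero consists of the scaling functions and wavelets at a fixed scale $2^{-j_0}$, and level $j\ge1$ of the wavelets at scale $2^{-j_0-j}$. Let $\Psi_j$ contain the functions of level $j$ whose supports meet $\Omega$. Then
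$$|\Psi_j|\le C2^{jd},\qquad \sup_x\sum_{\psi\in\Psi_j}|\psi(x)|\le C2^{jd/2}.$$
Choose $j_0$ so that every $\Psi_j$ contains a set $\Psi_j^0$ of $2^{jd}$ wavelets supported in $Q$.

Write $\phi_\psi=\int\phi\psi$ and $|\phi|_j^2=\sum_{\psi\in\Psi_j}\phi_\psi^2$. For $\phi$ supported in $\Omega$,
$$\sum_j2^{2jt}|\phi|_j^2\asymp\|\phi\|_{H^t}^2,\tag{1}$$
and the upper bound on the sum holds for every $\phi$ (Meyer, 1992). By interpolation, the constants are uniform over the bounded range of $t$ that we use.

Put $\delta=p-q$, $\beta=2\alpha+d/2$, $J=J_\alpha=\lfloor\beta^{-1}\log_2n\rfloor$ and $\bar J=\max_{\alpha\in A}J_\alpha$. Define the *energies*
$$a_j=n2^{-jd/2}|\delta|_j^2,\qquad a(I)=\sum_{j\in I}a_j.$$
For $p,q\in\mathcal P_\alpha$, (1) gives
$$\sum_j2^{\beta(j-J)}a_j\le C.\tag{2}$$

A *profile* is a finitely supported sequence $h\ge0$. For signs $\omega_\psi$, it generates the pair $(p_0+f,p_0-f)$, where
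$$f=\sum_j\Big(\frac{h_j2^{jd/2}}n\Big)^{1/2}g_j,\qquad g_j=2^{-jd/2}\sum_{\psi\in\Psi_j^0}\omega_\psi\psi.$$
Call $h$ *admissible* for $\alpha$ if it is supported in $[0,J]$, $\max h_j\le\log n$, and $\sum_j2^{\beta j}h_j\le n$. In that case $\int f=0$, the norm $\|f\|_{H^\alpha}$ is bounded independently of $L$, and $\|f\|_\infty\le Cn^{-\alpha/\beta}\sqrt{\log n}\to0$. Hence $p_0\pm f\in\mathcal P_\alpha$. The *flat profile of norm $R$* on $I$ is $R|I|^{-1/2}\mathbf 1_I$.

For $\gamma\in\Gamma$, let
$$\epsilon=|\gamma-d/4|,\quad m=\min\{J+1,\lceil1/\epsilon\rceil\},\quad b_j=2^{j(d/4-\gamma)},\quad b_*=\max_{0\le j\le J}b_j,$$
with $1/0=\infty$. Cut $[0,J]$ into consecutive blocks $B_0,B_1,\dots$ of $m$ levels, the last possibly shorter. Start from $0$ if $\gamma\ge d/4$ and from $J$ otherwise. Set $\nu=3/4$ for Hölder losses when $4\nmid d$, and $\nu=1/4$ in all other cases. Finally, put
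$$\Delta=n^{-1/2}b_*m^\nu\asymp\big(n^{-\frac{2(\alpha+\gamma)}{4\alpha+d}}\vee n^{-1/2}\big)m^\nu .$$

**Lemma 1.** *The following hold uniformly over $\alpha\in A$ and $\gamma\in\Gamma$.*

1. *For $p,q\in\mathcal P_\alpha$,*
$$\mathcal D_\gamma(p,q)\le C\Delta\Big(1+\sum_l2^{-l}\big(a(B_l)/\sqrt m\big)^{1/2}\Big).$$
2. *Let $I$ be $B_0$ or $B_1$, with $|I|=m$. Every pair generated by an admissible flat profile of norm $R$ on $I$ satisfies $\mathcal D_\gamma(p,q)\ge c\Delta\sqrt R$.*

## 4 Empirical Surrogates to the Energies

Form $2\ell$ disjoint groups of $N=\lfloor n/(2\ell)\rfloor$ pairs $(X_i,Y_i)$, taking $\ell=1$ when no degree is specified. Let $\hat\delta^{(s)}_\psi$ be the average of $\psi(X_i)-\psi(Y_i)$ over group $s$. Then
$$Z_j=n2^{-jd/2}\sum_{\psi\in\Psi_j}\hat\delta_\psi^{(1)}\hat\delta_\psi^{(2)}$$
has mean $a_j$. Pairing off the groups gives independent copies $Z^{(1)},\dots,Z^{(\ell)}$. Write $Z(I)=\sum_{j\in I}Z_j$, and set $a_j=Z_j=0$ for $j<0$.

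As in the cross-MMD construction of Shekhar et al. (2022), we have $Z(I)=\sum_i\xi_i$, summed over the second group, with
$$\xi_i=\frac nN\big(\hat\phi_I(X_i)-\hat\phi_I(Y_i)\big),\qquad\hat\phi_I=\sum_{j\in I}2^{-jd/2}\sum_{\psi\in\Psi_j}\hat\delta^{(1)}_\psi\psi.$$
Put $S_I^2=\sum_i\xi_i^2$. A *layer* is a nonempty finite collection of disjoint finite integer intervals.

**Lemma 2.** *Let $p,q\le L$, and let $C_0$ be a sufficiently large constant.*

1. *Let $u\ge0$ be finitely supported with $\|u\|_2\le2$. The test that rejects when $\sum u_jZ_j>C_0$ has level $\eta$. The pairs it misses satisfy $\sum u_ja_j\le C$.*
2. *Let $I$ be an interval of nonnegative levels and $t\ge1$. The test that rejects when $Z(I)>\sqrt{2t}\,S_I$ has level $e^{-t}$. The pairs it misses satisfy*
$$a(I)\le C\big(\sqrt{t|I|}+t2^{-d\min I/2}\big).$$
3. *Given finitely many layers $\mathcal I_g$, let $W=\sum_g|\mathcal I_g|^{1/2}$. The test that rejects when*
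$$\sum_g\sum_{I\in\mathcal I_g}\prod_{s=1}^\ell\frac{Z^{(s)}(I)}{\sqrt{|I|}}>C_0W$$
*has level $\eta$ and degree at most $2\ell$. The pairs it misses satisfy $\sum_g\sum_{I\in\mathcal I_g}\big(a(I)/\sqrt{|I|}\big)^\ell\le CW$.*

Unbiased estimators of power sums, as in part 3, are used for high-dimensional testing by He et al. (2021).

## 5 Simultaneous Minimax Two-Sample Tests

We first need the benchmark, uniformly through the critical value $d/4$.

**Proposition 1.** *Uniformly over $\alpha\in A$ and $\gamma\in\Gamma$, we have $\rho_n^*(\alpha,\mathcal D_\gamma)\asymp\Delta$.*

No test attains all these boundaries within a common constant.

**Theorem 1.** *In the setting of Section 2, for both the Sobolev and the Hölder family,*
$$\Pi_n(\mathscr S)\asymp(\log K_n)^{1/4}.$$
*In particular, the price is of order $(\log\log\log n)^{1/4}$ when $\alpha$ is known. One test attains the upper bound for both families.*

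The obstruction remains when $\gamma$ is fixed before $n$ tends to infinity. It then takes the form of a law of the iterated logarithm.

**Corollary 1.** *Let $\alpha$ be known. For a sequence of level-$\eta$ tests, put $E(\gamma)=\limsup_ne_n(\Phi_n;\alpha,\mathcal D_\gamma)$. Every such sequence satisfies*
$$\limsup_{\gamma\downarrow d/4}\frac{E(\gamma)}{\big(\log\log\frac1{\gamma-d/4}\big)^{1/4}}\ge c.$$
*Some sequence satisfies $E(d/4)\le C$ and $E(\gamma)\le C\big(\log\log(16+|\gamma-d/4|^{-1})\big)^{1/4}$ for every other $\gamma\in\Gamma$.*

Tests of bounded degree pay a power of $K_n$ in place of a power of $\log K_n$.

**Theorem 2.** *In the setting of Section 2, for either family and each fixed $\ell\ge1$,*
$$\Pi_n^{(\ell)}(\mathscr S)\asymp K_n^{1/(4\ell)}.$$
*The upper bound is attained by a test of degree at most $2\ell$.*

By (1), the Sobolev losses correspond to geometric weights in
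$$d_w(p,q)^2=\sum_jw_j|p-q|_j^2.$$
Let $\mathscr M$ be the family of all $d_w$ with $w_0>0$ and $w_0\ge w_1\ge\dots\ge0$. Each is an adversarial loss whose discriminator class is an ellipsoid.

**Theorem 3.** *For known or unknown smoothness as in Section 2, and each fixed $\ell\ge2$,*
$$\Pi_n(\mathscr M)\asymp\Pi_n^{(\ell)}(\mathscr M)\asymp(\log n)^{1/8},\qquad\Pi_n^{(1)}(\mathscr M)\asymp(\log n)^{1/4}.$$

**Remark 1.** The optimal quadratic statistic in Theorem 3 is $\sum_{j\le\bar J}Z_j$, a sample-split version of the Tang–Yang statistic with $\gamma=d/4$. Their weighting is thus the best possible in order among quadratic tests for the large family $\mathscr M$. For their own family with known $\alpha$, Theorem 2 uses an additional weight of order $(1+\min\{j,J-j\})^{-1/2}$ at level $j\le J$.

**Remark 2.** When $4\nmid d$, Proposition 1 gives the boundary $n^{-1/2}(\log n)^{3/4}$ for $d^H_{d/4}$ and $n^{-1/2}(\log n)^{1/4}$ for $d^W_{d/4}$. The comparison $d^H_\gamma\le Cd^W_\gamma$ behind inequality (9) of Tang and Yang therefore fails at this noninteger $\gamma$. This affects only logarithmic factors, and we treat the two families separately for that reason.

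## 6 Conclusion

Simultaneous optimality under adversarial losses has an unavoidable cost. For known smoothness, the logarithmic factor of Tang and Yang can be reduced to $(\log\log\log n)^{1/4}$ and no further. Quadratic tests can reduce it only to $(\log\log n)^{1/4}$. We have not determined the sharp constants, or the price for bounded degree when an unknown $\alpha$ is confined to $(0,d/4]$.

# Appendix

**Notation.** Intervals of levels contain only integers. For vectors and tensors, $\|\cdot\|$ is the Euclidean norm. For a multilinear polynomial $P(x)=\sum_Sc_Sx^S$, put $\|P\|^2=\sum_Sc_S^2$ and $\mathrm{Inf}_i(P)=\sum_{S\ni i}c_S^2$. All lemmas are proved in Appendix B.

## A Proofs of the Main Results

The lower bounds rest on the next lemma, in which each profile may be admissible for a different $\alpha\in A$. Part 1 is the mixture method of Ingster (1987).

**Lemma 3.**

1. *Let $h$ be a random profile with finitely many values, all admissible, and let $h'$ be an independent copy. If $\mathbb Ee^{2\langle h,h'\rangle}-1\le(1-2\eta)^2$, then every level-$\eta$ test misses a pair generated by a value of $h$.*
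2. *Given $\ell$ and $c_0>0$, there is $c_1>0$ such that the following holds for large $n$. Take $K$ admissible flat profiles of norm $R$ on disjoint intervals within $[\sqrt{\log n},(1-c_0)d^{-1}\log_2n]$. If $1\le R\le\sqrt{\log n}$ and $R^{2\ell}\le c_1K$, then every level-$\eta$ test of degree at most $2\ell+1$ misses a pair generated by one of them.*

If $h$ is uniform over $K$ disjointly supported profiles of norm $R$, then $\mathbb Ee^{2\langle h,h'\rangle}-1\le e^{2R^2}/K$. Part 1 therefore applies when
$$R^2=\tfrac14\log K,\qquad K\ge(1-2\eta)^{-4}.\tag{3}$$

### A.1 Proof of Proposition 1

The flat profile of a small constant norm on $B_0$ is admissible. Lemmas 3(1) and 1(2) give the lower bound.

For the upper bound, apply Lemma 2(1) with $u_j=2^{-l}/\sqrt m$ on $B_l$. Missed pairs satisfy $\sum_l2^{-l}a(B_l)/\sqrt m\le C$. Cauchy–Schwarz and Lemma 1(1) then give $\mathcal D_\gamma\le C\Delta$. ∎

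### A.2 Lower bounds in Theorems 1 and 2 and Corollary 1

We construct $K\asymp K_n$ disjoint intervals. Each will be the block $B_1$ of some $(\alpha,\gamma)\in A\times\Gamma$, and its flat profile will be admissible for that $\alpha$ whenever $R\le\sqrt{\log n}$.

*Known smoothness.* For each power of two $m$ in $[\sqrt{\log n},(\log n)^{3/4}]$, take $\gamma=d/4+1/m$. Then $B_1=[m,2m)$. Admissibility holds because $2^{\beta j}=n^{o(1)}$ on these levels.

*Unknown smoothness.* Fix $\alpha_0\in(\max\{\alpha_1,d/4\},\alpha_2)$. Put $m=\lceil\log_2\log n\rceil$ and $\gamma=d/4-1/m$. As $\alpha$ ranges over $[\alpha_0,\alpha_2]$, the value $J_\alpha$ runs through an integer interval of length of order $\log n$. For each multiple of $m$ in that interval, select a corresponding $\alpha$. Its block is $B_1=(J-2m,J-m]$. Since $\beta>d\ge1$,
$$\sum_j2^{\beta j}h_j\le2R\,2^{\beta(J-m)}\le2Rn/\log n\le n.$$
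Also, $2^{jd}\le n^{d/(2\alpha_0+d/2)}$ on these levels, and this exponent is below one.

In both cases, the intervals lie in the range required by Lemma 3(2). By Lemma 1(2) and Proposition 1, a test that misses one of the generated pairs has inefficiency at least $c\sqrt R$ at the associated $(\alpha,\gamma)$. Choosing $R$ as in (3) gives the lower bound in Theorem 1. Choosing $R=(cK)^{1/(2\ell)}$ with small $c$ gives that in Theorem 2.

For Corollary 1, fix a large $K$ and use $\gamma_k=d/4+2^{-k}$ for $K\le k<2K$, with $R$ as in (3). For every large $n$, the inefficiency is at least $c(\log K)^{1/4}$ at some $\gamma_k$. One index $k$ occurs for infinitely many $n$, and it satisfies $\log\log 2^k\le\log(2K)$. Now let $K\to\infty$. ∎

### A.3 Upper bounds in Theorems 1 and 2 and Corollary 1

Let $R(x)\ge1$ be nondecreasing, with $R(lx)\le ClR(x)$ for $l\ge1$. Suppose that $p,q\in\mathcal P_\alpha$ satisfy
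$$a([0,x))+a((J-x,J])\le C\sqrt x\,R(x)\qquad(1\le x\le J+1).\tag{4}$$
The block $B_l$ lies in an end segment of length at most $(l+1)m$, so $a(B_l)/\sqrt m\le C(l+1)^{3/2}R(m)$. Lemma 1(1) gives $\mathcal D_\gamma(p,q)\le C\Delta\sqrt{R(m)}$. By Proposition 1, a test whose missed pairs all satisfy (4) therefore has inefficiency at most $C\sqrt{R(m)}$.

*Unrestricted tests.* Put $\mathcal J=\{J_\alpha:\alpha\in A\}$ and $t_k=\log(8(k+1)^2/\eta)$ for $k\ge0$. Reject if the test of Lemma 2(2) rejects for any of the following choices:

- $I=[0,2^k)$ and $t=t_k$, for $2^k\le2(\bar J+1)$;
- $I=(J-2^k,J]$ and $t=t_k+\log|\mathcal J|$, for $J\in\mathcal J$ and $2^k\le J/2$;
- $I=[0,\bar J]$ and $t=\log(2/\eta)$.

The levels sum to less than $\eta$. A pair missed by the combined test is missed by each component. In each case, the second term of the bound in Lemma 2(2) is at most a constant times the first. Indeed, $t\le C|I|$ in the first and third cases. In the second, $\min I\ge c\log n$ and $t\le C\log\log n$.

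It follows that (4) holds with
$$R(x)^2=\log\log(16+x)+\log|\mathcal J|.$$
For $x>J/4$, we bound $a((J-x,J])$ by the energy of an initial dyadic segment containing $[0,J]$. Since $R(m)^2\le C\log K_n$, Theorem 1 follows.

For known $\alpha$ we have $|\mathcal J|=1$, which gives Corollary 1 for $\gamma\ne d/4$. At $\gamma=d/4$ the only block is $[0,J]$, and the third component gives $a(B_0)\le C\sqrt m$.

*Tests of degree $2\ell$.* Apply Lemma 2(3). The first layer consists of the intervals $I_k=[2^k-1,2^{k+1}-1)$ that meet $[0,\bar J]$. For known smoothness, add the layer of their reflections $J-I_k$. For unknown smoothness, put $m_0=\lceil\log\log n\rceil$ and add one layer for each length $2^gm_0\le\bar J+1$, $g\ge0$. That layer covers $[0,\bar J]$ by as few consecutive intervals of this length as possible.

In both cases $W\le C\sqrt{K_n}$. With $R=K_n^{1/(2\ell)}$, every missed pair thus satisfies $a(I)\le CR\sqrt{|I|}$ for all the intervals used. Summing a geometric series gives the bound in (4) for initial segments. For known smoothness, the same argument handles final segments.

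For final segments with unknown smoothness, there are two cases. If $x\le\beta^{-1}\log_2R$, then (2) gives $a((J-x,J])\le C2^{\beta x}\le CR$. Otherwise $x\ge cm_0$. The segment is then covered by at most three intervals from one layer, each of length at most $\max\{x,m_0\}\le Cx$. So (4) holds with the constant function $R$, which proves Theorem 2. ∎

### A.4 Proof of Theorem 3

Let $v=(w_j2^{jd/2})_{0\le j\le J}$. By the monotonicity of $w$ and (2),
$$n\,d_w(p,q)^2\le\sum_{j\le J}v_ja_j+Cv_J.\tag{5}$$
Apply Lemma 2(1) with $u=v/\|v\|$, and Lemma 3(1) with $h=cv/\|v\|$. They give, uniformly in $w$ and $\alpha$,
$$\rho_n^*(\alpha,d_w)^2\asymp\|v\|/n.\tag{6}$$

*Lower bounds.* Fix $\alpha\in A$ and put $J_0=\lfloor\log_2n/(2\beta+2d)\rfloor$. Every profile supported in $[J_0/2,J_0]$ and bounded by $\log n$ is admissible. For a nonempty set $T$ of these levels, define the nonincreasing weights
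$$w_j=\sum_{i\in T,\ i\ge j}2^{-id/2}.$$
Then $v_j\ge1$ on $T$, and Young's convolution inequality gives $\|v\|\le C\sqrt{|T|}$. A pair generated by the flat profile of norm $R$ on $T$ has $nd_w^2\ge4R\sqrt{|T|}$. By (6), missing it entails inefficiency at least $c\sqrt R$.

For tests of degree at most three, apply Lemma 3(2) to the singletons $T$, with $R=c\sqrt{\log n}$.

For arbitrary tests, we use a sparse mixture in the manner of Baraud (2002). Put $g=\lfloor\sqrt{J_0/2}\rfloor$ and $t=\lfloor cg\rfloor$. Take $t$ disjoint groups of $g$ levels, and form $T$ by choosing one level from each group, uniformly and independently. For $h=\mathbf 1_T$,
$$\mathbb Ee^{2\langle h,h'\rangle}=\big(1+(e^2-1)/g\big)^t\le e^{7c}.$$
Lemma 3(1) applies when $c$ is small. Here $R=\sqrt t\asymp(\log n)^{1/4}$, as required.

*Upper bounds.* By (5) and (6),
$$\frac{d_w(p,q)^2}{\rho_n^*(\alpha,d_w)^2}\le C\Big(1+\Big(\sum_{j\le\bar J}a_j^2\Big)^{1/2}\Big).$$
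Apply Lemma 2(3) to the single layer of singletons in $[0,\bar J]$. With $\ell=2$, missed pairs satisfy $\sum_{j\le\bar J}a_j^2\le C\sqrt{\log n}$. With $\ell=1$, they satisfy $\sum_{j\le\bar J}a_j\le C\sqrt{\log n}$. The resulting inefficiencies are at most $C(\log n)^{1/8}$ and $C(\log n)^{1/4}$, respectively. ∎

## B Proofs of Technical Results

### B.1 Proof of Lemma 1

We have $\sqrt n\,2^{-j\gamma}|\delta|_j=b_j\sqrt{a_j}$. Moreover, $b_j\le2^{-l}b_*$ on $B_l$, and $b_j\ge cb_*$ on $B_0\cup B_1$. By (2),
$$\sum_{j>J}b_j\sqrt{a_j}\le Cb_J\sum_{j>J}2^{-\alpha(j-J)}\le Cb_*.\tag{7}$$

*Sobolev losses.* By duality and (1), $n(d^W_\gamma)^2\asymp\sum_jb_j^2a_j$. Splitting this sum into blocks and using (7) gives part 1. For the flat profile, the sum is of order $b_*^2R\sqrt m$, which gives part 2.

*Hölder losses with $4\nmid d$ or $\epsilon\ge1/8$.* If $\|\phi\|_{C^\gamma}\le1$, Taylor's formula and the vanishing moments give $|\phi|_j\le C2^{-j\gamma}$. Hence $\sqrt n\,d^H_\gamma\le C\sum_jb_j\sqrt{a_j}$. Cauchy–Schwarz within blocks gives part 1 with $\nu=3/4$.

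For part 2, use $\phi=\sum_{j\in I}2^{-j\gamma}g_j$. The derivatives of $g_j$ of order $t$ are bounded by $C2^{jt}$. Their increments over a distance $z$ are bounded by $C2^{jt}\min\{1,2^jz\}$. Summing these bounds gives
$$\|\phi\|_{C^\gamma}\le C\min\{m,1/\mathrm{dist}(\gamma,\mathbb Z)\}\le C.$$
Also, $\sqrt n\langle f,\phi\rangle=\sum_{j\in I}b_j\sqrt{h_j}\ge cb_*m^{3/4}\sqrt R$. When $\epsilon\ge1/8$ we have $m\le8$, so the value of $\nu$ is immaterial.

*Hölder losses with $k=d/4$ an integer and $\epsilon<1/8$.* Fix a smooth, compactly supported kernel with integral one and vanishing moments of orders $1,\dots,k+1$. Let $M_i$ be convolution with this kernel at scale $2^{-i}$. Every block $[i_0,i_1]$ satisfies $(i_1-i_0)\epsilon\le1$.

For part 1, we show that $\|\phi\|_{C^\gamma}\le1$ implies
$$\sum_{j=i_0}^{i_1}2^{2j\gamma}|\phi|_j^2\le C.\tag{8}$$
After multiplication by a fixed cutoff, we may assume that $\phi$ is supported in a fixed ball. If $\gamma\le k$, then
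$$\|M_{i_1}\phi\|_{C^k}\le C2^{i_1\epsilon},\qquad\|\phi-M_{i_1}\phi\|_\infty\le C2^{-i_1\gamma}.$$
If $\gamma>k$, then
$$\|M_{i_0}\phi\|_{C^{k+1}}\le C2^{i_0(1-\epsilon)},\qquad\|\phi-M_{i_0}\phi\|_{C^k}\le C2^{-i_0\epsilon}.$$
Applying (1) to each piece, with the corresponding $t\in\{0,k,k+1\}$, proves (8). Hence $B_l$ contributes at most $C2^{-l}b_*a(B_l)^{1/2}$ to $\sqrt n\langle\delta,\phi\rangle$. The levels above $J$ are controlled by (7). This is part 1 with $\nu=1/4$.

For part 2, we use a Lipschitz truncation, a device also used for transport lower bounds by Ambrosio et al. (2019). Write $I=[i_0,i_1]$ and
$$F=m^{-1/2}\sum_{j\in I}2^{jk}g_j,\qquad G=m^{-1/2}\sum_{j\in I}2^{-jk}g_j.$$
Then $f=(R\sqrt m/n)^{1/2}F$, $\langle F,G\rangle=1$ and $\|F\|_{H^{-k}}\le C$. The $W^{k,4}$ norm of $G$ is equivalent to the $L^4$ norm of
$$\Big(\sum_j\sum_{\psi\in\Psi_j}2^{j(2k+d)}G_\psi^2\mathbf 1_{Q_\psi}\Big)^{1/2},$$
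where $Q_\psi$ is the dyadic cube indexing $\psi$ (Meyer, 1992, Chapter 6). This function is bounded and has bounded support, so $\|G\|_{W^{k,4}}\le C$.

The theorem of DeVore and Scherer (1979), with reiteration, gives $(W^{k,2},W^{k,\infty})_{1/2,4}=W^{k,4}$. Thus for each $s>0$ there is $G_1$ with
$$\|G-G_1\|_{H^k}+s\|G_1\|_{W^{k,\infty}}\le C\sqrt s.$$
A small constant $s$ gives $\langle F,G_1\rangle\ge1/2$ and $\|G_1\|_{W^{k,\infty}}\le C$.

For an integer $r\ge0$, put $\phi=(M_{i_1+r}-M_{i_0-r})G_1$. Since $\|F\|_{L^1}\le C2^{i_1k}$,
$$|\langle F,G_1-M_{i_1+r}G_1\rangle|\le C2^{-rk}.$$
The vanishing moments of the wavelets give
$$|\langle F,M_{i_0-r}G_1\rangle|\le C2^{-i_0}\|\nabla^{k+1}M_{i_0-r}G_1\|_\infty\le C2^{-r}.$$
Fix $r$ so large that $\langle F,\phi\rangle\ge1/4$. We have $\|\nabla^t\phi\|_\infty\le C2^{-i_0(k-t)}$ for $t\le k$, and $\|\nabla^{k+1}\phi\|_\infty\le C2^{i_1}$. Interpolating between consecutive derivatives gives $\|\phi\|_{C^\gamma}\le C2^{i_0(\gamma-k)}=C/b_{i_0}$. Therefore $d^H_\gamma\ge cb_*(R\sqrt m/n)^{1/2}$. ∎

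### B.2 Proof of Lemma 2

Let $V$ be the covariance matrix of finitely many coordinates of $\hat\delta^{(1)}$. Since $p,q\le L$, we have $V\preceq(2L/N)\mathrm{Id}$. For any finitely supported real $u$, let $\Lambda$ be diagonal with entry $nu_j2^{-jd/2}$ on $\Psi_j$. Then
$$\mathrm{Var}\Big(\sum_ju_jZ_j\Big)=\mathrm{tr}(\Lambda V\Lambda V)+2\delta^\top\Lambda V\Lambda\delta\le C\sum_ju_j^2(1+2^{-jd/2}a_j).\tag{9}$$

*Part 1.* The variance is at most $C(1+\sum u_ja_j)$. Both claims follow from Chebyshev's inequality.

*Part 2.* Under the null and given the first group, the $\xi_i$ are independent and symmetric. Hoeffding's inequality, conditional on their absolute values, gives the level.

Put $v=|I|+2^{-d\min I/2}a(I)$. By (9), $\mathrm{Var}\,Z(I)\le Cv$. Also,
$$\mathbb ES_I^2\le Cn\,\mathbb E\|\hat\phi_I\|_2^2\le Cn\sum_{j\in I}2^{-jd}\big(|\delta|_j^2+2^{jd}/n\big)\le Cv.$$
By the Chebyshev and Markov inequalities, a missed pair satisfies $a(I)\le C\sqrt{tv}$. Solving for $a(I)$ gives the claim.

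*Part 3.* Each $\hat\delta_\psi^{(s)}$ is linear in the relabelling signs, which gives the degree. Put $z_I=a(I)/\sqrt{|I|}$, $M_g=\sum_{I\in\mathcal I_g}z_I^\ell$ and $M=\sum_gM_g$. The statistic has mean $M$.

The intervals within a layer are disjoint. By (9), the covariance matrix $\Sigma$ of $(Z(I)/\sqrt{|I|})_{I\in\mathcal I_g}$ therefore satisfies $\Sigma\preceq C\,\mathrm{diag}(1+z_I)$. The second moment of the layer's sum is $\mathbf 1^\top(\Sigma+zz^\top)^{\circ\ell}\mathbf 1$, where $\circ\ell$ denotes the entrywise power. By the Schur product theorem, entrywise powers preserve the order of positive semidefinite matrices. The variance of the layer's sum is thus at most
$$\sum_{I\in\mathcal I_g}\Big[\big(C(1+z_I)+z_I^2\big)^\ell-z_I^{2\ell}\Big]\le C\big(|\mathcal I_g|+M_g^{2-1/\ell}\big).$$
There are at most $W$ layers. By the Minkowski and Hölder inequalities, the standard deviation of the statistic is at most $C(W+W^{1/(2\ell)}M^{1-1/(2\ell)})$. Chebyshev's inequality gives level $\eta$ when $M=0$, and power at least $1-\eta$ when $M/W$ exceeds a large constant. ∎

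### B.3 Stability of polynomial threshold tests

**Lemma 4.** *For every $D\ge1$ and $\varepsilon>0$, there is $\zeta\in(0,1)$, independent of $n$, with the following property. Let $\mu$ be a random vector in $[-\zeta,\zeta]^n$ such that*
$$\mathbb EH(\mu)^2\le\zeta\|H\|^2\tag{10}$$
*for every homogeneous multilinear $H$ of degree between $1$ and $D$. Given $\mu$, let $\tau_i$ be independent signs with means $\mu_i$. Let $\sigma$ be uniform on $\{\pm1\}^n$. Then every polynomial $P$ of degree at most $D$ satisfies*
$$|\mathbb P(P(\tau)>0)-\mathbb P(P(\sigma)>0)|\le3\varepsilon.$$

*Proof.* We may take all polynomials to be multilinear. We use three published facts about such a polynomial of degree at most $D$. Here $g$ is a standard Gaussian vector and $\varphi\in C^4(\mathbb R)$.

- Bonami's inequality: $\mathbb EP(\sigma)^4\le9^D\|P\|^4$ (O'Donnell, 2014, Section 9.1).
- The invariance principle: $|\mathbb E\varphi(P(\sigma))-\mathbb E\varphi(P(g))|\le9^D\|\varphi''''\|_\infty\sum_i\mathrm{Inf}_i(P)^2$ (Mossel et al., 2010; O'Donnell, 2014, Section 11.6).
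- The inequality of Carbery and Wright (2001): $\mathbb P(|P(g)|\le t\|P\|)\le CDt^{1/D}$ for $P\ne0$.

*Step 1: a coupling.* Given $\mu$, draw the pairs $(\sigma_i,\tau_i)$ independently, with $\sigma_i$ uniform and $\mathbb P(\sigma_i\ne\tau_i\mid\mu)=|\mu_i|/2$. We claim that
$$\mathbb E(P(\tau)-P(\sigma))^2\le C_D\zeta\|P\|^2.\tag{11}$$
Let $\tilde P(x)=P(x+\mu)$. The coefficient of $x^S$ in $\tilde P-P$ is $\sum_Tc_{S\cup T}\mu^T$, summed over nonempty $T$ disjoint from $S$. Split this sum by $|T|$, apply (10), and sum over $S$. This gives
$$\mathbb E(\tilde P(\sigma)-P(\sigma))^2=\mathbb E\|\tilde P-P\|^2\le D2^D\zeta\|P\|^2.$$

Next, $P(\tau)=\tilde P(\xi)$ for $\xi=\tau-\mu$. Given $\mu$, the pairs $(\xi_i,\sigma_i)$ are independent and centred, with $\mathbb E\xi_i^2\le1$ and $\mathbb E(\xi_i-\sigma_i)^2\le2\zeta$. The differences $\xi^S-\sigma^S$ are therefore orthogonal. By telescoping, their second moments are at most $2D^2\zeta$. Hence
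$$\mathbb E(\tilde P(\xi)-\tilde P(\sigma))^2\le2D^2\zeta\,\mathbb E\|\tilde P\|^2,$$
and (11) follows.

*Step 2: a decision tree.* Choose $\kappa>0$ so that the Carbery–Wright bound at $t=2\kappa$ is at most $\varepsilon/2$. Call $P$ *spread* if $P=0$ or $\mathbb P(|P(\sigma)|\le\kappa\|P\|)\le\varepsilon$. Apply the invariance principle to $P/\|P\|$, with a smooth $\varphi$ between the indicators of $[-\kappa,\kappa]$ and $[-2\kappa,2\kappa]$. It yields $\lambda=\lambda(D,\varepsilon)>0$ such that $P$ is spread whenever $\sum_i\mathrm{Inf}_i(P)^2\le\lambda\|P\|^4$.

Normalize $\|P\|=1$. For $\theta>0$, the set $S=\{i:\mathrm{Inf}_i(P)>\theta\}$ has at most $D/\theta$ elements. Let $P'$ be obtained by fixing these variables to uniform random signs. Then $\mathbb E\|P'\|^2=1$, and the Jensen and Bonami inequalities give $\mathbb E\|P'\|^4\le9^D$. By the Paley–Zygmund inequality, $\|P'\|^2\ge1/2$ with probability at least $9^{-D}/4$. Applying the Jensen and Bonami inequalities to each $\partial_iP$ gives
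$$\mathbb E\sum_{i\notin S}\mathrm{Inf}_i(P')^2\le9^D\sum_{i\notin S}\mathrm{Inf}_i(P)^2\le9^DD\theta.$$
For small $\theta=\theta(D,\varepsilon)$, the sum on the left exceeds $\lambda/4$ with probability at most $9^{-D}/8$. Thus $P'$ is spread with probability at least $9^{-D}/8$.

Repeat this operation on every restriction that is not spread. After a bounded number of rounds, we obtain a decision tree of depth at most $M=M(D,\varepsilon)$. A uniform $\sigma$ reaches a leaf with a spread polynomial with probability at least $1-\varepsilon$.

*Step 3: comparing the decisions.* The tree involves at most $2^M$ variables, so $\sigma$ and $\tau$ reach different leaves with probability at most $2^M\zeta$. The event that $\sigma$ reaches a given leaf is independent of $\mu$ and the coordinate pairs off its path, taken jointly. Conditionally on this event, (11) therefore applies to the leaf polynomial $P'$.

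If exactly one of $P'(\sigma)$ and $P'(\tau)$ is positive, then $P'\ne0$ and $|P'(\sigma)|\le|P'(\tau)-P'(\sigma)|$. At a spread leaf, this has conditional probability at most $\varepsilon+C_D\zeta/\kappa^2$. The two decisions thus differ with probability at most $2\varepsilon+2^M\zeta+C_D\zeta/\kappa^2$. This is at most $3\varepsilon$ for small $\zeta$. ∎

### B.4 Proof of Lemma 3

Draw the signs $\omega_\psi$ uniformly and independently. The null is $p=q=p_0$.

*Part 1.* Since $p_0=1$ on $Q$, the likelihood ratios of two perturbations $f,f'$ have null inner product $(1+\langle f,f'\rangle)^{2n}\le e^{2n\langle f,f'\rangle}$. Averaging over the signs bounds it by
$$\prod_j\Big(\cosh\big(2^{1-jd/2}(h_jh_j')^{1/2}\big)\Big)^{2^{jd}}\le e^{2\langle h,h'\rangle}.$$
The mixture therefore has chi-square divergence at most $(1-2\eta)^2$ from the null, and total variation distance at most $(1-2\eta)/2$. The average power of a level-$\eta$ test is at most $1/2<1-\eta$.

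*Part 2.* Choose one of the $K$ profiles uniformly. Relabel the data by an independent uniform sign vector $s$, and call the resulting pairs $(U_i,V_i)$. The original data are recovered by relabelling $(U,V)$ with $s$. Given $(U,V)$ and the auxiliary randomness, the test is thus a polynomial threshold function of $s$, of degree at most $D=2\ell+1$.

Under the null, $s$ is uniform and independent of $(U,V)$. Under $(p_0+f,p_0-f)$, the likelihood ratio of $(U_i,V_i,s_i)$ is
$$1+s_i\mu_i-f(U_i)f(V_i),\qquad\mu_i=f(U_i)-f(V_i).$$
Dropping the last term defines a model in which $(U,V)$ has its null law and the signs are conditionally independent with means $\mu_i$. Since $\|f\|_\infty\to0$, the chi-square divergence of the true model from this one is at most $2\|f\|_2^4$ per pair. Moreover, $2^{jd}\le n^{1-c_0}$ on the levels used, so $n\|f\|_2^4\le Cn^{-c_0}\log n\to0$. We may therefore work in the simpler model, at a cost of $o(1)$ in total variation.

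Let $G$ have entries $n^{-1/2}(\psi(U_i)-\psi(V_i))$, with $\psi$ ranging over the sets $\Psi_j^0$ of all the levels used. Its rows are independent, with squared norms at most $Cn^{-c_0}$, and $\mathbb EG^\top G=2\,\mathrm{Id}$. We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). For a sum of independent positive semidefinite $r\times r$ matrices, each of norm at most $\varrho$, with total mean $2\,\mathrm{Id}$, it bounds the probability that the norm exceeds $4$ by $r(e/4)^{2/\varrho}$. Hence $\|G\|_{\mathrm{op}}\le2$ with probability $1-o(1)$. Fix such a value of $(U,V)$.

We verify (10). We have $\mu=Gy$, where $y_\psi=(h_j2^{-jd/2})^{1/2}\omega_\psi$. Since $j\ge\sqrt{\log n}$ and $R\le\sqrt{\log n}$,
$$\|y\|_\infty\le1,\qquad\sum_\psi y_\psi^4=R^2.$$
A homogeneous multilinear $H$ of degree $t\in[1,D]$ can be written as $H(\mu)=\langle B,y^{\otimes t}\rangle$ with $\|B\|\le2^t\|H\|$. Let $B^{[k]}$ be the restriction of $B$ to tuples whose entries all have levels in the $k$th interval. The intervals are disjoint, so $\sum_k\|B^{[k]}\|^2\le\|B\|^2$.

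Condition on the $k$th profile. Group the tuples $(\psi_1,\dots,\psi_t)$ by the set $S$ of entries that occur an odd number of times. Different groups are orthogonal as functions of $\omega$. Each tuple in the group $S$ is a rearrangement of the elements of $S$ and $(t-|S|)/2\le\ell$ repeated pairs. Therefore
$$\sum_{\text{tuples in group }S}\ \prod_{i=1}^ty_{\psi_i}^2\le t!\,\|y\|_\infty^{2|S|}\Big(\sum_\psi y_\psi^4\Big)^{(t-|S|)/2}\le t!\,R^{2\ell}.$$
Cauchy–Schwarz within each group gives $\mathbb E[H(\mu)^2\mid k]\le t!R^{2\ell}\|B^{[k]}\|^2$. Averaging over $k$,
$$\mathbb EH(\mu)^2\le4^DD!\,\frac{R^{2\ell}}K\|H\|^2\le4^DD!\,c_1\|H\|^2.$$

Take $\zeta$ from Lemma 4 with $\varepsilon=(1-2\eta)/6$, and put $c_1=\zeta/(4^DD!)$. For large $n$ we also have $\|\mu\|_\infty\le2\|f\|_\infty\le\zeta$. Apply Lemma 4, and average over $(U,V)$ and the auxiliary randomness. The average power is at most $\eta+3\varepsilon+o(1)=1/2+o(1)$, which is below $1-\eta$. Hence the test misses one of the pairs. ∎
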